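# Sharp error bounds for nonlinear feature learning without Poincaré constants on level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based methods learn a nonlinear feature map by minimizing a loss $\mathcal J$ which measures how much a model varies along the level sets of the features. The available guarantee bounds the reconstruction error by $\mathcal J$ times the largest Poincaré constant of these level sets. We show that this constant is infinite for the coupling flows used in practice, even with Gaussian inputs and arbitrarily small weights, and we prove bounds which do not involve it. They require one logarithmic Sobolev inequality for the input and a regularity condition on the feature map, whose main parameter is a condition number $\chi\ge1$. The error is bounded by the $\mathbb L^q$ version of the loss for every $q>2\chi^2$, and this fails for every $2\le q\le2\chi^2$. For bounded or Lipschitz models, the usual loss bounds the error by $\mathcal J^{1/\chi^2}\exp(O(\sqrt{\log(1/\mathcal J)}))$, and both the exponent and the order of the correction are optimal. For given regularity parameters, the constants do not depend on the input dimension. We also treat augmented inputs, vector-valued models and affine coupling flows of any depth.

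**Keywords:** nonlinear feature learning, reconstruction error, Poincaré inequality, logarithmic Sobolev inequality, invertible neural networks.

## 1 Introduction

A numerical model with many inputs is hard to approximate from few evaluations. A common remedy is to compress the input with a *feature map* $g$, and then to regress the output $u$ on the features with a *profile function* $f$. Since $g$ is chosen first, one needs a computable quantity which guarantees that a good $f$ exists.

Gradients of $u$ provide such a quantity. For linear features, the Active Subspace method (Constantine et al., 2014; Zahm et al., 2020) derives it from a Poincaré inequality. Zhang et al. (2019) trained nonlinear features by aligning their Jacobian with $\nabla u$. Bigoni et al. (2022) bounded the reconstruction error by an alignment loss, assuming a uniform Poincaré inequality on all level sets of $g$. Verdière et al. (2025) take $g$ to be the first components of a diffeomorphism, which makes the level sets connected. They obtain one such bound in input space and one in feature space, and they leave the control of the Poincaré constants as an open question. Nouy and Pasco (2025) and Pasco and Nouy (2026), who build quadratic surrogates for the loss, report the same obstacle.

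In this paper we answer the question negatively: for the networks of Verdière et al. (2025), both constants are infinite. We then remove the assumption on the level sets, and we determine what remains true. For a Gaussian input, our bound covers every bi-Lipschitz diffeomorphism. It also covers every $\mathcal C^2$ feature map with bounded second derivatives whose Jacobian has singular values in an interval $[a,b]$ with $a>0$. In the latter case the error is controlled by the $\mathbb L^q$ loss for all $q>2b^2/a^2$, and this threshold cannot be lowered.

The closest earlier result is due to Parente et al. (2020). They showed that conditional Poincaré constants can be unbounded for linear features of exponential inputs, and they used Hölder's inequality to bound the error by a fractional power of the loss. Their method needs moments of the conditional Poincaré constants, which they estimate by log-concavity, with dimension-dependent constants. We share their idea of giving up part of the exponent, but we never estimate a conditional Poincaré constant. Bounds of this type are related to weak Poincaré inequalities (Röckner and Wang, 2001), which Aida (2004) established on domains of Wiener space, with applications to loop groups.

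Section 2 sets up the problem. Section 3 states the main theorem and its sharpness. Section 4 covers augmented inputs and vector-valued models, and Section 5 covers coupling flows. The longer proofs are in the appendices.

## 2 Problem statement and methodology

Let $\mathbf X$ be a random vector with a positive continuous density $\pi$ on $\mathbb R^d$. We also write $\pi$ for its law. The notation $\|\cdot\|$ stands for the Euclidean norm or the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Given $u\in\mathcal C^1(\mathbb R^d;\mathbb R)$ and $g\in\mathcal C^1(\mathbb R^d;\mathbb R^m)$ with $1\le m<d$, the reconstruction error is

$$\mathcal E(g)=\inf_{f\text{ measurable}}\mathbb E[(u(\mathbf X)-f\circ g(\mathbf X))^2].$$

For $q\ge2$ we consider the input space (IS) and feature space (FS) losses

$$\mathcal J^{\rm IS}_q(g)=\mathbb E\big[\|\Pi_{\ker\nabla g(\mathbf X)}\nabla u(\mathbf X)\|^q\big]^{2/q},\qquad \mathcal J^{\rm FS}_q(\varphi)=\mathbb E\big[\|(\nabla\varphi(\mathbf X)^{-\top}\nabla u(\mathbf X))_\perp\|^q\big]^{2/q}.$$

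Here $\Pi_E$ is the orthogonal projector on $E$, and $v_\perp=(v_{m+1},\dots,v_d)$. The second loss is defined when $g=(\varphi_1,\dots,\varphi_m)$ for a $\mathcal C^1$-diffeomorphism $\varphi$ of $\mathbb R^d$. The losses of Verdière et al. (2025) correspond to $q=2$. For $\varphi$ in a class $\mathcal D$, with associated class of feature maps $\mathcal G_m$, their main results are

$$\mathcal E(g)\le\mathbb C^{\rm IS}(\mathbf X|\mathcal G_m)\,\mathcal J_2^{\rm IS}(g),\qquad \mathcal E(g)\le\mathbb C^{\rm FS}_m(\mathbf X|\mathcal D)\,\mathcal J_2^{\rm FS}(\varphi).\tag{1}$$

The two constants, which are assumed finite, are the suprema over $\varphi\in\mathcal D$ and $z\in\mathbb R^m$ of the Poincaré constants of $\mathbf X$ and of $\varphi(\mathbf X)$ conditioned on $g(\mathbf X)=z$.

We avoid conditioning as follows. For each $z$ we take a map $R_z$ which sends all of $\mathbb R^d$ into the level set $\{g=z\}$, and we define

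$$f(z)=\text{the smallest median of }u(R_z(\mathbf X)).\tag{2}$$

The gradient of $u\circ R_z$ only involves derivatives of $u$ along the level set. Moreover $u\circ R_z$ is defined on $\mathbb R^d$, so that functional inequalities for $\pi$ itself apply to it. The difficulty is that $R_z$ distorts $\pi$ strongly at points far from the level set. The competition between this distortion and the concentration of $\pi$ determines the exponent in our bounds.

## 3 Upper bound of the reconstruction error using a logarithmic Sobolev inequality

**Definition 1 (Logarithmic Sobolev inequality)** *We say that $\mathbf X$ satisfies the logarithmic Sobolev inequality (LSI) if every bounded locally Lipschitz function $F$ satisfies*

$$\int F^2\log F^2\,\mathrm d\pi-\int F^2\mathrm d\pi\,\log\int F^2\mathrm d\pi\le2\int\|\nabla F\|^2\mathrm d\pi .$$

This holds for $\mathcal N(0,I_d)$. After rescaling $\mathbf X$, it holds for strongly log-concave laws and their bounded perturbations. It implies $\mathrm{Var}_\pi(F)\le\int\|\nabla F\|^2\mathrm d\pi$ and, for $1$-Lipschitz $F$,

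$$\pi\Big(F\ge\int F\mathrm d\pi+t\Big)\le e^{-t^2/2},\qquad t\ge0,\tag{3}$$

see (Bakry et al., 2014, Chapter 5).

### 3.1 Bound in input space

Our condition on $g$ says that one can move from one level set to another with a controlled distortion of $\pi$. Proposition 5 below reduces it to bounds on derivatives.

**Definition 2 (Regular feature map)** *Let $1\le\chi\le K$. A map $g\in\mathcal C^1(\mathbb R^d;\mathbb R^m)$ is $(\chi,K)$-regular if there exist*

- *$\mathcal C^1$-diffeomorphisms $\Phi_w$ of $\mathbb R^d$, $w\in\mathbb R^m$, jointly $\mathcal C^1$ in $(w,x)$, with $g\circ\Phi_w=g+w$,*
- *a $K$-Lipschitz function $N\ge0$ with $\pi(N>K+t)\le e^{-t^2/2}$ for all $t\ge0$,*

*with the following properties. Let*

$$R_z(x)=\Phi_{z-g(x)}(x),\qquad D_w(x)=\frac{\pi(\Phi_w(x))\,|\det\nabla\Phi_w(x)|}{\pi(x)},\qquad \rho(w,x)=K(1+\|w\|+N(x)).$$

*Then, for all $x,y\in\mathbb R^d$ and $w,z\in\mathbb R^m$,*

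$$\|g(x)-g(y)\|\le\chi\|x-y\|+K,\tag{4}$$

$$|\log D_w(x)|\le N(x)\|w\|+\tfrac12\|w\|^2+\rho(w,x),\tag{5}$$

$$\|\nabla R_z(x)\|\le e^{\rho(z-g(x),x)}.\tag{6}$$

The first two terms in (5) are those produced by translating a Gaussian measure by $w$. The parameter $K$ collects all lower-order effects, and it will not affect any exponent. Our main result is the following. The proof is given in Appendix A.

**Theorem 3** *Assume that $\mathbf X$ satisfies the LSI and that $g$ is $(\chi,K)$-regular. Let $u\in\mathcal C^1(\mathbb R^d;\mathbb R)$, let $f$ be as in (2), and let $C_q=10qK+4m$. Then, for all $q\ge2$ and $t\ge0$,*

$$\mathbb P\Big[(u(\mathbf X)-f\circ g(\mathbf X))^2>e^{\chi^2(t+C_q)^2/q}\,\mathcal J_q^{\rm IS}(g)\Big]\le e^{-t^2/2}.\tag{7}$$

*In particular, for every $q>2\chi^2$,*

$$\mathcal E(g)\le\exp\Big(\frac{2q\,C_q^2}{q-2\chi^2}\Big)\,\mathcal J_q^{\rm IS}(g).\tag{8}$$

The constant in (8) is the same for all dimensions $d$, all inputs satisfying the LSI and all $(\chi,K)$-regular feature maps. Minimizing $\mathcal J_q^{\rm IS}$ over such maps therefore minimizes a finite upper bound on the error. This loss is estimated from the same gradient evaluations as $\mathcal J_2^{\rm IS}$. The next corollary, proved in Appendix B, gives a guarantee for $\mathcal J_2^{\rm IS}$ itself.

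**Corollary 4** *Under the assumptions of Theorem 3, suppose that $\sup u-\inf u\le1$ or that $\mathrm{Lip}(u)\le1$. If $\mathcal J=\mathcal J_2^{\rm IS}(g)\in(0,1]$, then*

$$\mathcal E(g)\le\mathcal J^{1/\chi^2}\exp\Big(C+C\sqrt{\log(1/\mathcal J)}\Big),\tag{9}$$

*where $C$ depends only on $K$ and $m$.*

We now give sufficient conditions for regularity. Multiplying $g$ by a nonzero constant changes neither $\mathcal E(g)$ nor $\mathcal J_q^{\rm IS}(g)$, so the condition $\|V\|\le1$ below is a normalization. The proof is given in Appendix C.

**Proposition 5** *Let $\pi=e^{-U}$, where $\nabla U$ is $\beta$-Lipschitz and $\beta\ge1$. Let $g\in\mathcal C^1(\mathbb R^d;\mathbb R^m)$ and $V:\mathbb R^d\to\mathbb R^{d\times m}$ satisfy $\nabla g\,V=I_m$, $\|V\|\le1$ and $\|\nabla g\|\le b$ everywhere. Assume that one of the following holds for some $\kappa\ge0$.*

*(a) $g=(\varphi_1,\dots,\varphi_m)$ for a $\mathcal C^1$-diffeomorphism $\varphi$, the matrix $V(x)$ consists of the first $m$ columns of $\nabla\varphi(x)^{-1}$, $\mathrm{Lip}(\varphi)\mathrm{Lip}(\varphi^{-1})\le e^\kappa$, and the oscillation of $\log|\det\nabla\varphi|$ is at most $\kappa$.*

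*(b) $V$ is $\mathcal C^1$, and $\|\nabla(Ve)\|\le\kappa$ and $|\mathrm{div}(Ve)|\le\kappa$ for all unit vectors $e\in\mathbb R^m$.*

*Let $\omega^2$ be the dimension of the space spanned by the columns of all the $V(y)$. If $\mathbf X\sim\mathcal N(0,I_d)$ and $\beta=1$, one may instead take $\omega=\mathbb E[\sup_y\|V(y)^\top\mathbf X\|]$. Then $\sqrt\beta\,g$ is $(\chi,K)$-regular with*

$$\chi=\sqrt\beta\,b,\qquad K=\max\{\chi,\kappa,\omega\}.$$

**Remark 6** *Let $\mathbf X\sim\mathcal N(0,I_d)$.*

1. *After rescaling, every bi-Lipschitz $\mathcal C^1$-diffeomorphism satisfies (a) for some $\kappa$.*
2. *Let $g$ be $\mathcal C^2$ with bounded second derivatives, and let the singular values of $\nabla g$ lie in $[a,b]$ with $a>0$. Then $g/a$ satisfies (b), with $V$ the pseudo-inverse of its Jacobian. This gives $\chi=b/a$.*
3. *Let $g(x)=(x_1,\dots,x_m)+h(x_\perp)$, where $h$ is any $L$-Lipschitz $\mathcal C^1$ map. Then (b) holds with a constant $V$. This gives $\chi^2=1+L^2$ and $K=\max\{\chi,\sqrt m\}$ in every dimension.*
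4. *The second choice of $\omega$ is a Gaussian width, analogous to the gradient complexity of Eldan (2018). It can be much smaller than $\sqrt d$. For a network $g(x)=G(Wx)$ as in item 2 with $a=1$, we have $\|V(y)^\top x\|\le\|\nabla g(y)x\|$, and hence $\omega\le\mathrm{Lip}(G)\|W\|_F$.*

### 3.2 Bound in feature space

Let $g=(\varphi_1,\dots,\varphi_m)$. The projector $\Pi_{\ker\nabla g}$ annihilates the first $m$ columns of $\nabla\varphi^\top$, so that

$$\Pi_{\ker\nabla g}\nabla u=\Pi_{\ker\nabla g}\,\nabla\varphi_\perp^\top\,(\nabla\varphi^{-\top}\nabla u)_\perp .$$

Hence $\mathcal J_q^{\rm IS}(g)\le\mathrm{Lip}(\varphi)^2\mathcal J_q^{\rm FS}(\varphi)$, a comparison obtained for $q=2$ by Verdière et al. (2025). Under the assumptions of Theorem 3 and for $q>2\chi^2$, we deduce

$$\mathcal E(g)\le\exp\Big(\frac{2q\,C_q^2}{q-2\chi^2}\Big)\mathrm{Lip}(\varphi)^2\,\mathcal J_q^{\rm FS}(\varphi).$$

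This bound does not require $\varphi(\mathbf X)$ to be Gaussian.

### 3.3 Sharpness and connection with the Poincaré bounds

The next proposition shows that the range of $q$ in (8) is exact, including at the endpoint, and that (9) is optimal up to the value of $C$. The proof is given in Appendix D.

**Proposition 7** *Let $\mathbf X\sim\mathcal N(0,I_d)$, $1\le m<d$ and $\chi\ge1$. There is a smooth, bi-Lipschitz, volume-preserving diffeomorphism $\varphi$ whose feature map $g$ is $(\chi,K)$-regular, with $K$ depending only on $\chi$ and $m$, and which has the following properties.*

*(i) For $2\le q\le2\chi^2$, no finite $C$ satisfies $\mathcal E(g)\le C\max\{\mathcal J_q^{\rm IS}(g),\mathcal J_q^{\rm FS}(\varphi)\}$ for all smooth bounded $u$.*

*(ii) For every small enough $\varepsilon>0$, there is a smooth $u$ with $\sup u-\inf u\le1$ and $\mathrm{Lip}(u)\le1$ such that*

$$\mathcal J_2^{\rm IS}(g)\le\varepsilon\qquad\text{and}\qquad\mathcal E(g)\ge\varepsilon^{1/\chi^2}\exp\big(\chi^{-2}\sqrt{\log(1/\varepsilon)}\big).$$

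*Moreover, there is a diffeomorphism whose feature map is as in item 2 of Remark 6 with $[a,b]=[1,\chi]$, and for which the conclusion of (i) holds whenever $2\le q<2\chi^2$.*

**Remark 8** *When the constants in (1) are finite, as for linear features of a Gaussian input, the dependence on the loss in (1) is better than in (9). Proposition 7 with $q=2$ shows that they can be infinite for a single regular feature map, for each value of $\chi$.*

## 4 Generalization to augmented inputs and to vector-valued functions

Dimension augmentation replaces $\mathbf X$ with $(\mathbf X,\boldsymbol\Xi)$, where $\boldsymbol\Xi\sim\mathcal N(0,I_k)$ is independent of $\mathbf X$. The LSI is stable under products, so Theorem 3 applies to regular feature maps on $\mathbb R^{d+k}$ with unchanged constants. By Jensen's inequality, the right-hand side of (8) then also bounds the mean squared error of the surrogate $\widetilde u(x)=\mathbb E[f\circ g(x,\boldsymbol\Xi)]$.

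For a model with values in $\mathbb R^n$, the error $\mathcal E(g)$ is the sum of the errors of its components. We obtain a bound which does not depend on $n$.

**Proposition 9** *Let $\mathbf X$ and $g$ be as in Theorem 3, and let $u\in\mathcal C^1(\mathbb R^d;\mathbb R^n)$ be square integrable, with Jacobian $\nabla u\in\mathbb R^{n\times d}$. For every $q>2\chi^2$,*

$$\mathcal E(g)\le(q-1)\exp\Big(\frac{2q\,C_q^2}{q-2\chi^2}\Big)\,\mathbb E\big[\|\Pi_{\ker\nabla g(\mathbf X)}\nabla u(\mathbf X)^\top\|_F^q\big]^{2/q}.$$

*Proof.* Let $\theta\sim\mathcal N(0,I_n)$ be independent of $\mathbf X$. The optimal profile is a conditional expectation, which is linear in $u$. Thus $\mathcal E(g)$ is the average over $\theta$ of the error of the scalar model $\theta^\top u$. Apply (8) to this model, then Jensen's inequality to $y\mapsto y^{2/q}$. Finally, for a matrix $M$ with singular values $\sigma_i$, Minkowski's inequality gives

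$$\mathbb E[\|M\theta\|^q]^{2/q}\le\sum_i\sigma_i^2\,\mathbb E[|\theta_1|^q]^{2/q}\le(q-1)\|M\|_F^2.\qquad\blacksquare$$

## 5 Invertible neural networks

Throughout this section $\mathbf X\sim\mathcal N(0,I_d)$. Verdière et al. (2025) reduce their uniformly distributed inputs to this case by a coordinatewise change of variables. Split $x=(x',x'')$ with $x'\in\mathbb R^{\lfloor d/2\rfloor}$. Their block affine coupling flows are

$$\varphi=(P\circ\Psi_{s_\ell,t_\ell})\circ\dots\circ(P\circ\Psi_{s_1,t_1}),\qquad\Psi_{s,t}(x)=\big(x',\;x''\odot e^{s(x')}+t(x')\big),\tag{10}$$

where $P(x)=(x'',x')$ and $\odot$ is the entrywise product. Each $s_i$ and $t_i$ is a network $W^2\sigma(W^1x'+b)$ with $\lfloor d/2\rfloor$ hidden neurons and sigmoid activation $\sigma$. No restriction on the size of the weights makes (1) informative for this class. The proof is given in Appendix D.

**Proposition 10** *Let $d\ge4$, $1\le m<d$, $\ell\ge1$ and $\varepsilon>0$. Let $\mathcal D$ be the set of networks (10) whose weights and biases all lie in $[-\varepsilon,\varepsilon]$. Then*

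$$\mathbb C^{\rm IS}(\mathbf X|\mathcal G_m)=\mathbb C_m^{\rm FS}(\mathbf X|\mathcal D)=+\infty .$$

*This remains true if $\mathcal D$ is restricted to additive flows, for which all $s_i=0$.*

When some $s_i$ is not constant, the flow (10) is in general not Lipschitz, and Proposition 5 does not apply. Its layered structure allows a direct change of measure instead. The proof of the next result is given in Appendix E.

**Proposition 11** *Let $\varphi$ be as in (10), where $s_i,t_i$ are $\mathcal C^1$ maps which satisfy, at every point,*

$$\max_j|(s_i)_j|\le\alpha_i,\qquad\max\{\|s_i\|,\|t_i\|,\|\nabla s_i\|_F,\|\nabla t_i\|\}\le\kappa .$$

*For every $q>2e^{4(\alpha_1+\dots+\alpha_\ell)}$ and every $u\in\mathcal C^1(\mathbb R^d;\mathbb R)$,*

$$\mathcal E(g)\le C\min\{\mathcal J_q^{\rm IS}(g),\mathcal J_q^{\rm FS}(\varphi)\},$$

*where $C$ depends only on $q,\kappa,\ell$ and the $\alpha_i$. In particular it does not depend on $d$ or $m$.*

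Every sigmoid network satisfies these assumptions. Indeed, its norm is at most the sum of the norms of the columns of $W^2$, and its Jacobian has Frobenius norm at most $\|W^2\|_F\|W^1\|/4$. For additive flows every $q>2$ is admissible, whereas the proof of Proposition 10 shows that $q=2$ is not. If $\mathrm{Lip}(u)\le1$, then $\mathcal J_q^{\rm IS}\le(\mathcal J_2^{\rm IS})^{2/q}$, so Proposition 11 also gives a guarantee for the usual input space loss.

## 6 Conclusion

The Poincaré constants which underlie diffeomorphism-based feature learning are infinite for the usual coupling flows, but the gradient losses still control the reconstruction error. For regular feature maps, the optimal form of this control is determined by the condition number $\chi$. This suggests penalizing the conditioning of $\nabla g$ during training, or training with $q>2$. We have not tested either option numerically.

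Our constants are large, so the bounds identify optimal rates and do not provide tight numerical certificates. For a general feature map, the parameter $K$ may itself grow with $d$. We do not know whether the threshold of Proposition 11 is optimal for non-additive flows.

## Appendix A. Proof of Theorem 3

Let $\mathbf T\ge0$ be a random variable with $\mathbb P[\mathbf T>t]=e^{-t^2/2}$. By Definition 2, $N(\mathbf X)$ is stochastically dominated by $K+\mathbf T$. For $\tau\ge2\alpha\ge0$ we have

$$\mathbb E[e^{\alpha\mathbf T}\mathbf 1_{\mathbf T>\tau}]=\int_\tau^\infty re^{\alpha r-r^2/2}\mathrm dr\le2\int_\tau^\infty(r-\alpha)e^{\alpha r-r^2/2}\mathrm dr=2e^{\alpha\tau-\tau^2/2}.\tag{11}$$

The first lemma is Herbst's classical argument with an error term. Other versions for non-Lipschitz functions are in (Aida et al., 1994; Bobkov and Götze, 1999).

**Lemma 12** *Let $H\ge0$ be bounded and locally Lipschitz. Assume that $\pi(H=0)\ge1/4$ and $\int(\|\nabla H\|^2-1)_+\,e^{H^2/2}\mathrm d\pi\le1$. Then $\pi(H\ge t+4)\le e^{-t^2/2}$ for all $t\ge0$.*

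*Proof.* We have $\frac14(\int H\mathrm d\pi)^2\le\mathrm{Var}_\pi(H)\le\int\|\nabla H\|^2\mathrm d\pi\le2$, so that $\int H\mathrm d\pi\le3$. Let $Z(\lambda)=\int e^{\lambda H}\mathrm d\pi$ for $\lambda>0$. The LSI for $e^{\lambda H/2}$ and the inequality $\lambda H\le(\lambda^2+H^2)/2$ give

$$\lambda Z'-Z\log Z\le\frac{\lambda^2}2\int\|\nabla H\|^2e^{\lambda H}\mathrm d\pi\le\frac{\lambda^2}2\big(Z+e^{\lambda^2/2}\big).$$

Thus $G(\lambda)=\lambda^{-1}\log Z(\lambda)-\lambda/2$ satisfies $G'\le\frac12e^{-\lambda G}$ and $G(0^+)=\int H\mathrm d\pi\le3$. Wherever $G\ge3$ we have $G'\le\frac12e^{-3\lambda}$, so $G\le3+\frac16$ everywhere. Hence $Z(\lambda)\le e^{4\lambda+\lambda^2/2}$, and Markov's inequality with $\lambda=t$ concludes. $\blacksquare$

The second lemma is the key step. It controls a function on a set $S$ by an integral of its gradient, with a weight which decays rapidly away from $S$.

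**Lemma 13** *Let $S\subseteq\mathbb R^d$ be closed and nonempty, $\delta=\mathrm{dist}(\cdot,S)$, $q\ge2$, $B\ge0$ and $B'=B+7K+q$. Let $v\in\mathcal C^1(\mathbb R^d;\mathbb R)$ satisfy $\pi(v>0)\le1/2$, and set*

$$\mathcal I=\int\|\nabla v\|^q\exp\Big(\tfrac12N^2-\tfrac12(N+\chi\delta+B)^2\Big)\mathrm d\pi .$$

*Then, for all $\tau\ge0$,*

$$\pi(S\cap\{v\ge1\})\le\min\{\pi(S),e^{-\tau^2/2}\}+\mathcal I\,e^{(\chi\tau+B')^2/2-\tau^2/2}.$$

*Proof.* Write $M=\pi(S\cap\{v\ge1\})$. We first show that, for every $t\ge0$,

$$\mathcal I\le e^{-(\chi t+B')^2/2}\quad\Longrightarrow\quad M\le e^{-t^2/2}.\tag{12}$$

Assume the left-hand side. Let $\Lambda=t+4$ and

$$H=\min\Big\{\Lambda,\ \max\big\{0,\ N-3K,\ \min\{\Lambda-\delta,\ \Lambda v\}\big\}\Big\}.$$

Then $H=\Lambda$ on $S\cap\{v\ge1\}$, and

$$\pi(H=0)\ge\pi(v\le0)-\pi(N>3K)\ge\tfrac12-e^{-2}\ge\tfrac14 .$$

So (12) follows from Lemma 12 once we check its integral condition.

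At each point, $H$ equals one of $0$, $\Lambda$, $\Lambda-\delta$, $N-3K$, $\Lambda v$, and the first three are $1$-Lipschitz. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree. Since $(y^2-1)_+\le y^q$ for $y\ge0$, we get almost everywhere

$$(\|\nabla H\|^2-1)_+e^{H^2/2}\le K^2e^{(N-3K)^2/2}\mathbf 1_{N>3K}+\Lambda^q\|\nabla v\|^qe^{H^2/2}\mathbf 1_E,\tag{13}$$

where $E=\{\max\{0,N-3K\}<H<\Lambda\}$.

By stochastic domination, the first term of (13) has integral at most

$$K^2\int_{2K}^\infty e^{(r-2K)^2/2}\,re^{-r^2/2}\mathrm dr=\big(K^2+\tfrac14\big)e^{-2K^2}\le\tfrac12 .$$

On $E$ we have $N\le H+3K$. We also have $H=\min\{\Lambda-\delta,\Lambda v\}$ there, so that $\delta\le\Lambda-H$. The expression $(N+\chi\delta+B)^2-N^2$ is nondecreasing in $N\ge0$ and in $\delta\ge0$. Using $\chi\ge1$, we obtain on $E$

$$(N+\chi\delta+B)^2-N^2\le\big(H+3K+\chi(\Lambda-H)+B\big)^2-(H+3K)^2\le(\chi\Lambda+3K+B)^2-H^2 .$$

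Since $2\Lambda^q\le e^{q\Lambda}$ and $\chi\le K$, the second term of (13) therefore has integral at most

$$\Lambda^qe^{(\chi\Lambda+3K+B)^2/2}\,\mathcal I\le\tfrac12e^{(\chi\Lambda+3K+B+q)^2/2}\,\mathcal I\le\tfrac12e^{(\chi t+B')^2/2}\,\mathcal I\le\tfrac12 .$$

This proves (12).

If $M\le e^{-\tau^2/2}$, the lemma is clear. Otherwise $M=e^{-r^2/2}$ with $0\le r<\tau$. The contrapositive of (12), with $t\downarrow r$, gives $\mathcal I\ge e^{-(\chi r+B')^2/2}$. Hence $M\le\mathcal I\,e^{(\chi r+B')^2/2-r^2/2}$. This exponent is nondecreasing in $r$ because $\chi\ge1$, so we may replace $r$ with $\tau$. $\blacksquare$

We now prove the theorem. Let $\Gamma=\|\Pi_{\ker\nabla g}\nabla u\|^q$. We may assume that $\int\Gamma\mathrm d\pi=\mathcal J_q^{\rm IS}(g)^{q/2}$ is finite. Let $\nu_m$ be the volume of the unit ball of $\mathbb R^m$. For every $w$ and every measurable $F\ge0$, a change of variables gives

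$$\int F(\Phi_w(x))\,D_w(x)\,\mathrm d\pi(x)=\int F\,\mathrm d\pi.\tag{14}$$

**Step 1: the profile function.** Let $u_z=u\circ R_z$. The function $f$ in (2) is Borel, since $f(z)\le y$ if and only if $\pi(u_z\le y)\ge1/2$. It satisfies $\pi(u_z>f(z))\le1/2$ and $\pi(u_z<f(z))\le1/2$.

Let $S_z=\{x:\|g(x)-z\|\le1\}$, which is nonempty because $g\circ R_z=z$. Let $\delta_z=\mathrm{dist}(\cdot,S_z)$. By (4),

$$\|z-g(x)\|\le\chi\delta_z(x)+K+1.\tag{15}$$

**Step 2: the gradient of $u_z$.** Fix $x$ and $z$, and let $w=z-g(x)$. Since $g\circ R_z$ is constant, the range of $\nabla R_z(x)$ lies in $\ker\nabla g(R_z(x))$. Therefore (6) gives $\|\nabla u_z(x)\|^q\le e^{q\rho(w,x)}\Gamma(\Phi_w(x))$.

Let $K_1=(q+1)K+m$. Since $K_1\ge2$, inequality (5) yields

$$\begin{aligned}q\rho-\log D_w+m\|w\|&\le N\|w\|+\tfrac12\|w\|^2+K_1(1+\|w\|+N)\\&\le\tfrac12(N+\|w\|+K_1)^2-\tfrac12N^2 .\end{aligned}$$

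With $B=K_1+K+1$ and (15), we deduce

$$\|\nabla u_z(x)\|^q\exp\Big(\tfrac12N(x)^2-\tfrac12(N(x)+\chi\delta_z(x)+B)^2\Big)\le e^{-m\|w\|}\,\Gamma(\Phi_w(x))\,D_w(x).$$

Let $\mathcal I_z$ be the integral of the right-hand side against $\mathrm d\pi(x)$, for fixed $z$. Tonelli's theorem, the substitution $z=g(x)+w$ and (14) give

$$\int\mathcal I_z\,\mathrm dz=\int e^{-m\|w\|}\mathrm dw\int\Gamma\mathrm d\pi=\nu_m\frac{m!}{m^m}\int\Gamma\mathrm d\pi\le\nu_m\int\Gamma\mathrm d\pi.\tag{16}$$

For this choice of $B$, the constant of Lemma 13 satisfies $B'=(q+9)K+m+q+1\le7qK+m$.

**Step 3: the range of likely features.** Suppose that $\pi(S_z)$ and $\pi(S_{z'})$ both exceed $e^{-r^2/2}$, where $r>0$. Applying (3) to $-\delta_z$ gives $\int\delta_z\mathrm d\pi<r$. Applying it to $\delta_z$ then gives $\pi(\delta_z\ge2r)\le e^{-r^2/2}$. So $S_{z'}$ contains a point where $\delta_z<2r$, and (15) yields

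$$\|z-z'\|\le2\chi r+K+2\le3Ke^r .$$

Thus the set $\{z:\pi(S_z)>e^{-r^2/2}\}$ has volume at most $\nu_m(3K)^me^{mr}$. For $\tau\ge2m$, the layer-cake formula and (11) give

$$\int\min\{\pi(S_z),e^{-\tau^2/2}\}\,\mathrm dz\le\nu_m(3K)^m\int_\tau^\infty re^{mr-r^2/2}\mathrm dr\le2\nu_m(3K)^me^{m\tau-\tau^2/2}.\tag{17}$$

**Step 4: proof of (7).** Let $A=2K+m$ and $\tau=t+3A$, so that $\tau\ge\max\{2m,4K\}$. We have $3A+B'\le C_q$, and hence $\chi\tau+B'\le\chi(t+C_q)$. Take any $s>0$ such that

$$s^q>e^{\chi^2(t+C_q)^2/2}\int\Gamma\mathrm d\pi .$$

Let $M_z=\pi(S_z\cap\{u_z-f(z)\ge s\})$. Apply Lemma 13 to $S=S_z$ and $v=(u_z-f(z))/s$, for which $\mathcal I\le s^{-q}\mathcal I_z$. Integrating in $z$ with (16) and (17), we get

$$\frac1{\nu_m}\int M_z\,\mathrm dz\le2(3K)^me^{m\tau-\tau^2/2}+e^{-\tau^2/2}\le3(3K)^me^{m\tau-\tau^2/2}.$$

Next, apply (14) to the indicator of $\{u-f\circ g\ge s\}$, average over $\|w\|\le1$, and substitute $z=g(x)+w$. This gives

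$$\pi(u-f\circ g\ge s)=\frac1{\nu_m}\int_{\mathbb R^m}\int_{S_z}\mathbf 1_{u_z(x)-f(z)\ge s}\,D_{z-g(x)}(x)\,\mathrm d\pi(x)\,\mathrm dz .$$

For $\|w\|\le1$, inequality (5) gives $D_w\le e^{2KN+3K}\le e^{5K^2+2K(N-K)}$. We split the integral according to whether $N\le K+\tau$ or not, and we use (11) on the second part:

$$\begin{aligned}\pi(u-f\circ g\ge s)&\le\frac{e^{5K^2+2K\tau}}{\nu_m}\int M_z\,\mathrm dz+e^{5K^2}\,\mathbb E[e^{2K\mathbf T}\mathbf 1_{\mathbf T>\tau}]\\&\le5(3K)^me^{5K^2+A\tau-\tau^2/2}.\end{aligned}$$

The same argument applies to $f\circ g-u$. Moreover

$$\log10+m\log(3K)+5K^2\le3+2mK+5K^2\le\tfrac32A^2 .$$

Therefore

$$\pi(|u-f\circ g|\ge s)\le e^{3A^2/2+A\tau-\tau^2/2}=e^{2A^2-(t+2A)^2/2}\le e^{-t^2/2}.$$

Letting $s$ decrease to its lower limit proves (7).

**Step 5: proof of (8).** Let $\vartheta=2\chi^2/q<1$. By (7), the squared error is stochastically dominated by $\mathcal J_q^{\rm IS}(g)\,e^{\vartheta(\mathbf T+C_q)^2/2}$. Young's inequality gives

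$$\vartheta(\mathbf T+C_q)^2\le\frac{1+\vartheta}2\mathbf T^2+\frac{2C_q^2}{1-\vartheta}.$$

Since $\mathbb E[e^{\alpha\mathbf T^2/2}]=1/(1-\alpha)$ for $\alpha<1$, we obtain

$$\mathbb E[(u(\mathbf X)-f\circ g(\mathbf X))^2]\le\frac2{1-\vartheta}\,e^{C_q^2/(1-\vartheta)}\mathcal J_q^{\rm IS}(g)\le e^{2C_q^2/(1-\vartheta)}\mathcal J_q^{\rm IS}(g).$$

This implies (8). $\blacksquare$

## Appendix B. Proof of Corollary 4

Write $\mathcal J=e^{-\zeta^2/2}$ with $\zeta\ge0$.

Suppose first that $\sup u-\inf u\le1$. Then $|u-f\circ g|\le1$ by (2). So (7) with $q=2$ gives

$$\mathcal E(g)\le\mathbb E\big[\min\{1,\ \mathcal Je^{\chi^2(\mathbf T+C_2)^2/2}\}\big].$$

Let $t_0=\zeta/\chi-C_2$. If $t_0\ge0$, we split the expectation at $\mathbf T=t_0$, where the two arguments of the minimum agree. Since $\chi^2(t+C_2)^2-t^2$ is nondecreasing in $t\ge0$, we get

$$\mathcal E(g)\le\big(1+t_0^2/2\big)e^{-t_0^2/2}\le e^{t_0-t_0^2/2}\le\mathcal J^{1/\chi^2}e^{(C_2+1)\zeta}.$$

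If $t_0<0$, the last expression is at least $1$, so it still bounds $\mathcal E(g)$.

Suppose now that $\mathrm{Lip}(u)\le1$, so that $\mathcal J_q^{\rm IS}(g)\le\mathcal J^{2/q}$. Choose $q$ such that $1-2\chi^2/q=1/(2+\zeta)$. Then $2\chi^2<q\le4K^2$, so $C_q\le40K^3+4m$. Moreover $\mathcal J^{2/q}\le\mathcal J^{1/\chi^2}e^{\zeta/2}$. Inequality (8) gives

$$\mathcal E(g)\le\mathcal J^{1/\chi^2}\exp\big(2C_q^2(2+\zeta)+\zeta/2\big).\qquad\blacksquare$$

## Appendix C. Proof of Proposition 5

Note that $b\ge1$, because $\nabla g\,V=I_m$. We first build the maps $\Phi_w$ for $g$, and then rescale.

In case (a), let $\Phi_w(x)=\varphi^{-1}(\varphi(x)+(w,0))$. Then $\det\nabla\Phi_w(x)=\det\nabla\varphi(x)/\det\nabla\varphi(\Phi_w(x))$ and $R_z(x)=\varphi^{-1}(z,\varphi_\perp(x))$. Hence

$$\big|\log|\det\nabla\Phi_w|\big|\le\kappa,\qquad\|\nabla R_z\|\le e^\kappa .$$

In case (b), let $\Phi_w$ be the time-one flow of the bounded vector field $Vw$, as in the classical proof of Ehresmann's fibration theorem. It is a diffeomorphism, it is jointly $\mathcal C^1$ in $(w,x)$, and $\nabla g\,V=I_m$ gives $g\circ\Phi_w=g+w$. Grönwall's lemma bounds both $\|\nabla_x\Phi_w\|$ and $\|\nabla_w\Phi_w\|$ by $e^{\kappa\|w\|}$. With Liouville's formula, and with $z=g(x)+w$, we get

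$$|\log\det\nabla\Phi_w|\le\kappa\|w\|,\qquad\|\nabla R_z(x)\|\le(1+b)e^{\kappa\|w\|}\le e^{b+\kappa\|w\|}.$$

For the map $\sqrt\beta\,g$ we use $\widetilde\Phi_w=\Phi_{w/\sqrt\beta}$. Conditions (4) and (6) follow from the above, and so does $|\log|\det\nabla\widetilde\Phi_w||\le K(1+\|w\|)$. Define

$$N(x)=\beta^{-1/2}\sup_y\|V(y)^\top\nabla U(x)\|,$$

which is Lipschitz with constant $\sqrt\beta\le K$. In both cases,

$$\Delta:=\widetilde\Phi_w(x)-x=\beta^{-1/2}\int_0^1V(\widetilde\Phi_{tw}(x))\,w\,\mathrm dt .$$

Therefore

$$|U(x+\Delta)-U(x)|\le|\langle\nabla U(x),\Delta\rangle|+\tfrac\beta2\|\Delta\|^2\le N(x)\|w\|+\tfrac12\|w\|^2,$$

which proves (5).

It remains to show that $\pi(N>\omega+t)\le e^{-t^2/2}$. For the Gaussian choice of $\omega$, this is (3). In general, integrate the inequality

$$e^{-U(x)+\langle v,\nabla U(x)\rangle}\le e^{-U(x-v)+\beta\|v\|^2/2}$$

to get $\mathbb E[e^{\langle v,\nabla U(\mathbf X)\rangle}]\le e^{\beta\|v\|^2/2}$ for all $v\in\mathbb R^d$. Let $\mathbf Y$ be the orthogonal projection of $\nabla U(\mathbf X)/\sqrt\beta$ on the span of the columns of the $V(y)$, which has dimension $\omega^2$. Then $N(\mathbf X)\le\|\mathbf Y\|$, and $\mathbb E[e^{\langle v,\mathbf Y\rangle}]\le e^{\|v\|^2/2}$ for all $v$.

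Hsu et al. (2012) prove that a random vector of dimension $r$ with the latter property satisfies $\mathbb P[\|\mathbf Y\|^2>r+2\sqrt{ry}+2y]\le e^{-y}$ for all $y>0$. Taking $r=\omega^2$ and $y=t^2/2$ gives $\mathbb P[\|\mathbf Y\|>\omega+t]\le e^{-t^2/2}$. $\blacksquare$

## Appendix D. Proof of Propositions 7 and 10

Let $Q(y)=\mathbb P[\mathbf X_1\ge y]$. Recall that $Q(y)\le e^{-y^2/2}$ for $y\ge0$, and that $ye^{y^2/2}Q(y)$ has a positive limit as $y\to\infty$.

**A common construction.** For a smooth even function $h:\mathbb R\to\mathbb R$, let $\varphi_h(x)=x+h(x_d)e_1$, and let $g$ be its feature map. Fix $r>0$ and let $h_r=\max_{|y|\le r}h(y)$. Take smooth functions $\psi:\mathbb R\to[-1,1]$ and $\eta:\mathbb R\to[0,1]$, both equal to $1$ on $[r,\infty)$, with $\psi$ odd and $\eta=0$ on $(-\infty,0]$. For $a>0$, consider the model

$$u_a(x)=\psi(x_d)\,\eta(g_1(x)-a).$$

The reflection $x_d\mapsto-x_d$ preserves $\pi$ and $g$, and it changes the sign of $u_a$. Thus $\mathbb E[u_a(\mathbf X)|g(\mathbf X)]=0$, and

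$$\mathcal E(g)=\mathbb E[u_a(\mathbf X)^2]\ge\mathbb P[\mathbf X_1+h(\mathbf X_d)\ge a+r,\ \mathbf X_d\ge r].\tag{18}$$

We have $\nabla u_a=\psi'\eta\,e_d+\psi\eta'\,\nabla g_1$ and $u_a\circ\varphi_h^{-1}(z)=\psi(z_d)\eta(z_1-a)$. So, in both losses, the norm inside the expectation is at most $|\psi'(x_d)|\,\eta(g_1(x)-a)$. This vanishes unless $x_1\ge a-h_r$. Hence

$$\max\{\mathcal J_q^{\rm IS}(g),\mathcal J_q^{\rm FS}(\varphi_h)\}\le\|\psi'\|_\infty^2\,Q(a-h_r)^{2/q}.\tag{19}$$

**Proof of Proposition 7.** Let $L=\sqrt{\chi^2-1}$, $r=1$, and

$$h(y)=L\sqrt{1+y^2}-c\,\theta(y).$$

Here $c\in\{0,\sqrt2L+2\}$, and $\theta:\mathbb R\to[0,1]$ is a fixed smooth even function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The map $\varphi_h$ is smooth, bi-Lipschitz and volume-preserving.

To check regularity, take $\Phi_w(x)=x+(w,0)$ and $N(x)=\|(x_1,\dots,x_m)\|$. By (3), the tail condition on $N$ holds for $K\ge\sqrt m$. Condition (4) holds for $K\ge c$. Condition (5) holds because $\log D_w(x)=-\langle x,(w,0)\rangle-\|w\|^2/2$. Condition (6) holds for $K\ge\|h'\|_\infty$, because $\|\nabla R_z\|\le1+\|h'\|_\infty$.

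For $y\ge2$ we have $h(y)\ge Ly$. The functions $Q(a+1-Ly)$ and $\mathbf 1_{y\ge2}$ are nondecreasing in $y$, so they are nonnegatively correlated under the law of $\mathbf X_d$. For large $a$, (18) then gives

$$\mathcal E(g)\ge Q(2)\,Q\big((a+1)/\chi\big)\ge c_1a^{-1}e^{-(a+1)^2/(2\chi^2)},$$

where $c_1,c_2,\dots$ denote positive constants independent of $a$. By (19),

$$\frac{\mathcal E(g)}{\max\{\mathcal J_q^{\rm IS}(g),\mathcal J_q^{\rm FS}(\varphi_h)\}}\ge\frac{c_2}a\exp\Big(\frac{(a-h_1)^2}q-\frac{(a+1)^2}{2\chi^2}\Big).\tag{20}$$

Take $c=\sqrt2L+2$, so that $h_1=-2$. For $q\le2\chi^2$, the exponent in (20) is at least $a/\chi^2$. Letting $a\to\infty$ proves (i).

For (ii), define $a$ by $\varepsilon=e^{-(a+2)^2/2}$. The functions $u_a$ are bounded and Lipschitz, uniformly in $a$. After multiplication by a small constant independent of $a$, they therefore satisfy the two normalizations, together with

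$$\mathcal J_2^{\rm IS}(g)\le\varepsilon,\qquad\mathcal E(g)\ge c_3a^{-1}e^{a/\chi^2}\varepsilon^{1/\chi^2}.$$

Since $a=\sqrt{2\log(1/\varepsilon)}-2$, this gives (ii) for small $\varepsilon$.

Finally, take $c=0$. Then $g$ has bounded second derivatives, and $\nabla g\nabla g^\top=I_m+(h')^2e_1e_1^\top$ has eigenvalues in $[1,\chi^2]$. The right-hand side of (20) still diverges when $q<2\chi^2$. $\blacksquare$

**Proof of Proposition 10.** Let

$$h(y)=\varepsilon\,\sigma(\varepsilon y-\varepsilon)+\varepsilon\,\sigma(-\varepsilon y-\varepsilon).$$

In (10), set all the $s_i$ and $t_i$ to zero, except $t_\ell(x')=h(x'_{\lfloor d/2\rfloor})e_1$. This uses two hidden neurons, which are available since $d\ge4$. The resulting flow is additive, belongs to $\mathcal D$, and equals $\varphi_h\circ P^\ell$. As $P^\ell$ is orthogonal, (18) and (19) hold for this flow and the models $u_a\circ P^\ell$.

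The function $h$ is even, and $h(0)<\varepsilon=\lim_{y\to\infty}h(y)$. Choose $r>0$ such that $h_r+2r<\varepsilon$. Then choose $y_0\ge r$ such that $h\ge h_r+2r$ on $[y_0,\infty)$. By (18) and (19),

$$\frac{\mathcal E(g)}{\max\{\mathcal J_2^{\rm IS}(g),\mathcal J_2^{\rm FS}(\varphi)\}}\ge\frac{Q(y_0)\,Q(a-h_r-r)}{\|\psi'\|_\infty^2\,Q(a-h_r)}\longrightarrow\infty\qquad\text{as }a\to\infty .$$

In view of (1), both constants are infinite. $\blacksquare$

## Appendix E. Proof of Proposition 11

Here $\|\cdot\|_p$ is the $\mathbb L^p$ norm for the standard Gaussian measure. The letter $C$ denotes constants which depend only on $q,\kappa,\ell$, the $\alpha_i$ and the exponents involved. Choose $\lambda_i>e^{2\alpha_i}$ such that $\lambda=\prod_i\lambda_i$ satisfies $2\lambda^2<q$.

**Step 1: change of measure.** Fix a layer $i$, and let $r=\lambda_i/(\lambda_i-1)$. For scalars $|s|\le\alpha_i$ and $t$, let $k(s)=r-(r-1)e^{2s}$, which is bounded below by $k(\alpha_i)>0$. A Gaussian integration gives

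$$\log\int\Big(\frac{\mathrm d\mathcal N(t,e^{2s})}{\mathrm d\mathcal N(0,1)}\Big)^r\mathrm d\mathcal N(0,1)=(1-r)s-\frac12\log k(s)+\frac{r(r-1)t^2}{2k(s)}\le C(s^2+t^2).$$

The last inequality holds because $(1-r)s-\frac12\log k(s)$ and its derivative vanish at $s=0$.

Given $\mathbf X'$, the coordinates of the second block of $\Psi_{s_i,t_i}(\mathbf X)$ are independent Gaussian variables of this form. Summing over the coordinates, the density of $\Psi_{s_i,t_i}(\mathbf X)$ with respect to $\mathcal N(0,I_d)$ has $\mathbb L^r$ norm at most $e^{C\kappa^2}$. The same holds for the inverse layer, since $\Psi_{s,t}^{-1}=\Psi_{-s,\,-t\odot e^{-s}}$.

Hölder's inequality now gives $\|F\circ\Psi_{s_i,t_i}^{\pm1}\|_p\le C\|F\|_{\lambda_ip}$ for $p\ge1$. The permutation $P$ preserves the Gaussian measure, so by composition

$$\|F\circ\varphi\|_p\le C\|F\|_{\lambda p},\qquad\|F\circ\varphi^{-1}\|_p\le C\|F\|_{\lambda p}.\tag{21}$$

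The first inequality also holds when $\varphi$ is replaced with the composition of its first $i$ layers.

**Step 2: the bound in feature space.** We use the following inequality of Pisier (1986). For $p\ge1$ and $F\in\mathcal C^1$ with $\|\nabla F\|_p<\infty$, the function $F$ is in $\mathbb L^p$ and $\|F-\mathbb EF\|_p\le c_p\|\nabla F\|_p$, where $c_p$ depends only on $p$.

Let $v=u\circ\varphi^{-1}$ and $G=(\nabla\varphi^{-\top}\nabla u)_\perp$, so that $\nabla_\perp v=G\circ\varphi^{-1}$. We may assume that $\|G\|_{2\lambda^2}$ is finite. By (21), $\|\nabla_\perp v\|_{2\lambda}$ is then finite too. Thus $f(z)=\mathbb E[v(z,\mathbf X_\perp)]$ is defined for almost every $z\in\mathbb R^m$, and we regard it as a function of the first $m$ coordinates. We apply (21), then Pisier's inequality in the last $d-m$ coordinates, and then (21) again:

$$\|u-f\circ g\|_2\le C\|v-f\|_{2\lambda}\le C\|\nabla_\perp v\|_{2\lambda}\le C\|G\|_{2\lambda^2}.\tag{22}$$

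Since $2\lambda^2<q$, this gives $\mathcal E(g)\le C\mathcal J_q^{\rm FS}(\varphi)$.

**Step 3: the bound in input space.** The last $d-m$ columns of $\nabla\varphi(x)^{-1}$ lie in $\ker\nabla g(x)$. Hence

$$\|G(x)\|\le\|\nabla\varphi(x)^{-1}\|\,\|\Pi_{\ker\nabla g(x)}\nabla u(x)\| .$$

By (22) and Hölder's inequality, it suffices to bound the $\mathbb L^p$ norm of $\|\nabla\varphi(\cdot)^{-1}\|$ for every finite $p$. Inverting the block triangular Jacobian of one layer gives

$$\|\nabla\Psi_{s_i,t_i}(x)^{-1}\|\le e^{\alpha_i}(1+\kappa)+\Big(\sum_j(x''_j)^2\,\|\nabla(s_i)_j(x')\|^2\Big)^{1/2}.$$

For $p\ge2$, condition on $\mathbf X'$ and apply Minkowski's inequality in $\mathbb L^{p/2}$. This bounds the $\mathbb L^p$ norm of the last term by $\kappa\|\mathbf X_1\|_p$.

By the chain rule, $\|\nabla\varphi(x)^{-1}\|$ is at most a product of $\ell$ such factors, each evaluated at the output of the preceding layers. Step 1 bounds every $\mathbb L^p$ norm of each factor, and Hölder's inequality bounds the $\mathbb L^p$ norms of their product. $\blacksquare$
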